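# FIXED-RATE INDEPENDENT-SET POLICIES HAVE NO SPURIOUS VALLEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed-rate policy builds an independent set by repeatedly drawing an available vertex in proportion to its rate. Order marginalization reduces the noise in this policy's gradient but leaves its objective unchanged. We ask whether that objective has spurious valleys, regions from which every route to the optimum first loses reward. We prove that it has none. On every graph with positive vertex values, all superlevel sets of the expected reward are connected. Unless the reward is constant, every rate vector starts a strictly increasing path whose value tends to that of a maximum weight independent set. The proof combines a maximum principle, valid for every Plackett–Luce objective, with a realization of stable set polytope edges by single swaps in the scan order. We characterize the feasibility constraints for which the conclusion holds; it already fails for conflicts among triples. If the $n$ log rates are confined to a range $B\ge n$, the worst-case barrier is $e^{-\Theta(B/n)}$ up to factors polynomial in $n$. With logarithmic range, a barrier can cost almost the entire optimum.

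## 1 INTRODUCTION

Constructive policies for maximum weight independent set (MWIS) are trained by ascending an expected reward. In the setting of Shared Order Marginalization (SOM; Anonymous, 2026), a network assigns one positive rate to each vertex, and a greedy sampler uses those rates throughout the construction. SOM averages the score over orders that produce the same set. This preserves the mean gradient, so any trap in the objective is shared by SOM and every other unbiased estimator. We ask which traps exist.

Known results suggest that there should be many. In the quadratic relaxation of Alkhouri et al. (2025), every maximal independent set is a local optimum. Tabular policies have connected superlevel sets (Zeng et al., 2023), but here they need parameters for exponentially many states. Caramanis et al. (2023) obtain benign landscapes with polynomially many parameters, using distributions that can be hard to sample. The fixed-rate policy has one parameter per vertex and is sampled by a sort and a scan.

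Two difficulties arise. The objective is not multilinear in the rates, so a random policy might outperform all nearby policies. Good independent sets can also be far apart, with only poor sets between them.

The exponential clocks behind the sampler remove the first difficulty: every ranking probability solves the same elliptic equation. The many orders of one solution remove the second. Some of these orders are a single adjacent swap away from a distant and better solution. Thus the redundancy that SOM averages out of the gradient also connects the landscape.

Our main result, Theorem 3.4, establishes connected superlevel sets and strictly increasing paths on all graphs. Theorem 4.1 identifies exactly which feasibility constraints share this property, and Theorem 4.2 bounds the range of log rates it requires. These results concern the objective. They do not say that gradient ascent finds the paths. Appendix A discusses earlier work, and Appendix B contains the proofs.

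## 2 PRELIMINARY AND CHALLENGE

### 2.1 The fixed-rate objective

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and positive values $w_v$, normalized so that $w(V)=1$. Given log rates $z\in\mathbb R^V$, draw independent exponential clocks $T_v$ with rates $\lambda_v=e^{z_v}$. Sorting the clocks in increasing order gives a ranking $\pi$ with the Plackett–Luce law (Plackett, 1975)

$$P_\lambda(\pi)=\prod_{i=1}^n\frac{\lambda_{\pi_i}}{\sum_{j\ge i}\lambda_{\pi_j}}.\tag{1}$$

Scan $\pi$, accept each vertex that has no accepted neighbor, and call the resulting set $S(\pi)$. By memorylessness, this is the sampler used by SOM.

For any reward $F$ on rankings with values in $[0,1]$, put $J_F=\sum_\pi P_\lambda(\pi)F(\pi)$. We regard it as a function of either $z$ or $\lambda$. The training objective and its supremum are

$$J(z)=\mathbb E\,w(S(\pi)),\qquad J^*=\max\{w(S):S\text{ independent}\}.\tag{2}$$

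Adapting the terminology of Venturi et al. (2019) to maximization, a *spurious valley* is a connected component of some set $\{J>c\}$ on which $\sup J<J^*$.

### 2.2 Same solution, different exits

Consider the cycle $1,\dots,6$. Before normalization, give value 2 to each odd vertex and value 3 to each even vertex. The two color classes are worth 6 and 9, and every other maximal independent set is worth 5. With rate 1 on odd vertices and rate $x$ on even vertices,

$$15J=5+\frac{2}{(1+x)(2+x)}+\frac{8x^2}{(1+x)(1+2x)}=6-\tfrac32x+O(x^2).\tag{3}$$

Gradient flow preserves this symmetry. From small $x$, it therefore converges to the worse class.

Now use rates $(1,y,\theta,\theta^2,\theta^3,\theta^4)$. As $\theta\to0$, the race between vertices 1 and 2 decides the whole solution, and $15J\to(6+9y)/(1+y)$. Small $y$ again selects the worse class, but raising $y$ now improves the reward all the way to 9. The challenge is to reach such an exit without loss, from arbitrary rates on an arbitrary graph.

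## 3 METHOD

We first move from given rates to a nearly deterministic ranking. This step works for every reward. We then use the graph to improve that ranking by adjacent swaps.

### 3.1 A maximum principle for rates

Let $e_v$ be the coordinate vector of $v$, and write $\Lambda=\sum_v\lambda_v$.

**Theorem 3.1 (No local maxima).** For every reward $F$ and every $t\ge0$,

$$\sum_v\frac{\lambda_v}{\Lambda}J_F(\lambda+te_v)=J_F(\lambda),\qquad\text{and}\qquad\sum_v\lambda_v\frac{\partial^2J_F}{\partial\lambda_v^2}=0.\tag{4}$$

If $J_F$ is nonconstant, every rate vector starts a line segment on which $J_F$ strictly increases.

The identities have antecedents in population genetics (Appendix A.2). They do not by themselves exclude spurious valleys, which could extend to infinity in log-rate space.

### 3.2 Rounding rates to a ranking

Call rates *$\theta$-separated along $\pi$* if $\lambda_{\pi_{i+1}}\le\theta\lambda_{\pi_i}$ for all $i<n$.

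**Proposition 3.2 (Continuous rounding).** Let $F$ be any reward and $0<\theta\le1/n$. Every $z$ is joined to a $\theta$-separated point by a polygonal path in log-rate space that has $\operatorname{poly}(n,1/\theta)$ segments and satisfies $J_F\ge J_F(z)-3n^2\theta$ throughout.

The construction changes one rate at a time. By Eq. 4, a suitable random change preserves expected reward to second order while making pairwise comparisons more decisive. A potential function then selects a good change deterministically.

### 3.3 One swap exchanges a whole component

Two independent sets are adjacent on the stable set polytope exactly when their symmetric difference induces a connected graph (Chvátal, 1975). The scan realizes every such edge between maximal sets, however many vertices it changes.

**Proposition 3.3 (Monotone swaps).**

(a) Let $S\ne S'$ be maximal independent sets with $G[S\triangle S']$ connected. Then $S$ and $S'$ are the outputs of two rankings that differ by one adjacent swap.

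(b) Fix a ranking $\pi^*$ with optimal output. Every ranking can be transformed into $\pi^*$ by $O(n^3)$ adjacent swaps, none of which decreases the output value.

### 3.4 Ascent to the optimum

**Theorem 3.4 (No spurious valleys).** The following hold for every graph with positive values.

(a) Every nonempty set $\{J>c\}$ or $\{J\ge c\}$ is path-connected.

(b) Unless all maximal independent sets have the same value, every $z$ starts a continuous path $\gamma:[0,\infty)\to\mathbb R^V$ on which $J$ strictly increases and tends to $J^*$.

(c) For each $\varepsilon\in(0,1]$, there is a point $z^\varepsilon$ with $J(z^\varepsilon)\ge J^*-\varepsilon$ such that every $z$ is joined to $z^\varepsilon$ by $\operatorname{poly}(n,1/\varepsilon)$ line segments on which $J\ge J(z)-\varepsilon$.

**Network parameters.** The average objective over finitely many training graphs is the objective of their disjoint union, with rescaled values. Suppose the actor ends in a linear head $z=H\omega$, where the stacked vertex features $H$ have linearly independent rows. If $H^+$ is a right inverse of $H$, then $\omega(t)=\omega+H^+(\gamma(t)-\gamma(0))$ realizes the path in (b) by changing only the head. We make no claim for narrower actors.

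## 4 SCOPE OF THE GUARANTEE

### 4.1 Beyond pairwise conflicts

The policy is defined for any nonempty downward-closed family of feasible subsets of $V$: the scan accepts an element whenever the accepted set stays feasible. Call two sets *rivals* if, for some positive values, they are the only two optimal sets.

**Theorem 4.1 (Characterization).** For a downward-closed family, the following are equivalent.

(i) For all positive values, every nonempty set $\{J>c\}$ is connected.

(ii) Every two rivals are the outputs of two rankings that differ by one adjacent swap.

When these conditions hold, so do parts (a) and (b) of Theorem 3.4.

Matroids satisfy (ii). Their rivals are bases that differ by one exchange, so we may list the common elements first and the two exchanged elements next.

Conflicts among triples can violate (ii). Take disjoint three-element sets $A,A'$ and forbid every triple that meets both. With equal values, $A$ and $A'$ are the only optima. The scan returns either one only when the first two elements both belong to it, and no adjacent swap replaces both elements.

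### 4.2 Bounded log rates

Clipping and finite precision restrict the policy to

$$\mathcal Z_B=\{z:\max_vz_v-\min_vz_v\le B\}.$$

Define $\operatorname{bar}_B$ as the infimum of all $b\ge0$ such that any $z,z'\in\mathcal Z_B$ are joined within $\mathcal Z_B$ by a path on which $J\ge\min\{J(z),J(z')\}-b$.

**Theorem 4.2 (Barriers and range).**

(a) For every graph with positive values, $\operatorname{bar}_B\le n^2e^{-B/(n-1)}$.

(b) On the cycle with equal values, if $4\mid n$ and $B\ge n\ge20$, then $\operatorname{bar}_B\ge e^{-5B/n}/(18n)$.

(c) For each $d\ge3$, there are $c_d>0$ and infinitely many $d$-regular graphs with equal values such that $J^*=1/2$ and, at $B=c_d\log n$,

$$\operatorname{bar}_B\ge\frac12-\frac2{\sqrt d}-o(1).$$

For $\varepsilon\le n^{-2}$, the worst-case range beyond which all barriers are at most $\varepsilon$ is therefore $\Theta(n\log(1/\varepsilon))$. For small constant $\varepsilon$, our bounds place it between $\Omega(\log n)$ and $O(n\log n)$. We do not close this gap.

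## 5 CONCLUSION

The fixed-rate MWIS objective has connected superlevel sets on every graph. Exponential clocks exclude local maxima at finite rates, and alternative orders of one solution connect it to better solutions. Higher-order conflicts or bounded log rates can create barriers.

The result does not make MWIS easy. The swap sequence uses an optimal set, and Section 2.2 shows that gradient flow can miss an exit. It remains open whether deliberate movement among same-solution orders finds exits quickly on useful graph classes.

## Statement of AI Use

An AI system developed the arguments and wrote this paper. No experiments or machine-checked proofs are reported.

## A RELATED WORK

### A.1 Landscapes of solution samplers

The closest results are those of Zeng et al. (2023) and Caramanis et al. (2023). The former establish connectivity for tabular policies and sufficiently large networks. The latter prove convergence of gradient methods for regularized exponential-family samplers. That is a stronger optimization guarantee than ours, but it does not include efficient sampling for hard problems. Rubin and Ringel (2026) study benign landscapes for iterated multiplication tasks.

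Spare parameters are a known way to remove valleys (Venturi et al., 2019). For example, an unused mixture component can be moved freely to an optimum. Theorem 3.4 concerns an existing sampler and adds neither parameters nor a regularizer.

### A.2 Rankings and neutral evolution

Baxter et al. (2007) compute the probability of each extinction order in the neutral Wright–Fisher diffusion. Read backward, their formula is Eq. 1, so its harmonicity is implicit in that work. The particle representations of Donnelly and Kurtz (1999) explain the corresponding invariance under resampling. We do not claim Eq. 4 as a new probabilistic fact. Our contribution is its use as a maximum principle and rounding device for policy objectives.

Plackett–Luce laws are also unimodal as functions of the ranking (see Min & Gomes, 2026, Proposition 13). That property does not concern expected reward as a function of the rates.

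### A.3 Greedy decoding

Permutation encodings with greedy decoding are established in evolutionary search (Sakamoto et al., 1997). Klemm et al. (2012) study how redundant encodings help local search. Exchanging components of a symmetric difference is classical (Chvátal, 1975), as is the order certificate in Appendix B.3 (see Fairfax-Ball, 2026, Lemma 2.1).

The proof of Theorem 4.2(c) adapts monotone-path counting (Nguyen & Onak, 2008; Gamarnik & Goldberg, 2010) to unequal rates. Its combination of concentration and interpolation follows the overlap-gap method of Gamarnik and Sudan (2017).

## B PROOFS

We repeatedly use $\Pr(T_u<T_v)=\lambda_u/(\lambda_u+\lambda_v)\le\lambda_u/\lambda_v$.

### B.1 The maximum principle

**Proof of Theorem 3.1.** By linearity, it suffices to prove Eq. 4 for the probability of one ranking. Label that ranking $\pi=(1,\dots,n)$, and put

$$\Lambda_i=\sum_{j\ge i}\lambda_j,\qquad Q_i=\prod_{j\le i}\frac{\Lambda_j}{\Lambda_j+t},\qquad Q_0=1,\qquad\Lambda_{n+1}=0.$$

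Adding $t$ to $\lambda_i$ changes one numerator and the first $i$ denominators in Eq. 1. Hence

$$\lambda_i\frac{P_{\lambda+te_i}(\pi)}{P_\lambda(\pi)}=(\lambda_i+t)Q_i=\Lambda_iQ_{i-1}-\Lambda_{i+1}Q_i.$$

The sum over $i$ telescopes to $\Lambda$, which proves the first identity. Differentiating twice at $t=0$ proves the second.

The function $J_F$ is analytic on the positive orthant. If it is nonconstant, the expansion of $J_F(\lambda+x)-J_F(\lambda)$ has a first nonzero homogeneous term $q(x)$, of positive degree. Taking lowest-order terms in

$$\sum_v(\lambda_v+x_v)\,\partial_v^2J_F(\lambda+x)=0$$

gives $\sum_v\lambda_v\partial_v^2q=0$. After rescaling coordinates, $q$ is a nonzero harmonic polynomial that vanishes at the origin. Its spherical means are zero, so $q(x)>0$ for some $x$. Then $J_F(\lambda+sx)$ strictly increases for small $s\ge0$. □

### B.2 Continuous rounding

**Lemma B.1 (A nearly neutral move).** Let $0<h\le1/2$. Choose $v$ with probability proportional to $1/\lambda_v$, and multiply $\lambda_v$ by $1+h$ or $1-h$ with equal probability. Call the result $\lambda'$. For every reward $F$,

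$$|\mathbb EJ_F(\lambda')-J_F(\lambda)|\le8h^3.$$

Along any one such move, $J_F$ changes by at most $2h$.

**Proof.** Let $f_v(\mu)$ be the objective after multiplying $\lambda_v$ by $\mu$. Then

$$f_v(\mu)=\int_0^\infty\psi(x)\,\mu e^{-\mu x}\,dx,$$

where $\psi(x)\in[0,1]$ is the expected reward given $T_v=x/\lambda_v$. The first and third $\mu$-derivatives of the kernel are $(1-\mu x)e^{-\mu x}$ and $(3x^2-\mu x^3)e^{-\mu x}$. Integrating the positive and negative terms separately gives

$$|f_v'|\le1/\mu\le2,\qquad|f_v'''|\le6/\mu^3\le48\qquad(\mu\ge1/2).$$

The first bound proves the last assertion. By the second, $\tfrac12(f_v(1+h)+f_v(1-h))-f_v(1)$ is within $8h^3$ of $\tfrac12h^2\lambda_v^2\,\partial^2J_F/\partial\lambda_v^2$. These quadratic terms average to zero by Eq. 4. □

**Proof of Proposition 3.2.** Fix $n$ and $\theta$, and set $h=\theta^3/(2048n^2)$. We prove the statement for every reward on $k\le n$ items, with loss at most $3n\theta(k-1)$, by induction on $k$. The case $k=1$ is immediate.

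*Separating one item.* Index the items arbitrarily and define

$$p_{uv}=\frac{\lambda_u}{\lambda_u+\lambda_v},\qquad\Psi=J_F+\frac\theta n\sum_{u<v}p_{uv}^2.$$

Then $0\le\Psi-J_F\le n\theta/2$. Each $p=p_{uv}$ is the objective of an indicator reward. If $p'$ denotes its value after the random move, Lemma B.1 gives

$$\mathbb E[p'^2]-p^2\ge\mathbb E(p'-p)^2-16h^3.$$

Let $a$ and $b$ have the smallest and second smallest rates, and suppose $\lambda_a>\theta\lambda_b$. For this pair, $p(1-p)\ge\theta/4$. The move selects $a$ with probability at least $1/n$, and in that case

$$|p'-p|\ge\frac{hp(1-p)}{1+h}\ge\frac{h\theta}{8}.$$

Summing over at most $n^2/2$ pairs, we obtain

$$\mathbb E\Psi(\lambda')-\Psi(\lambda)\ge\frac{\theta^3h^2}{64n^2}-8n\theta h^3-8h^3\ge16h^3.$$

One of the $2k$ possible moves therefore raises $\Psi$ by at least $16h^3$. Take that move and repeat. Since $0\le\Psi\le2$, after at most $h^{-3}$ moves some item $a$ satisfies

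$$\lambda_a\le\theta\min_{v\ne a}\lambda_v.\tag{5}$$

Each move changes one coordinate, so it is a segment in log-rate space. Along these segments,

$$J_F\ge J_F(z)-n\theta/2-2h\ge J_F(z)-n\theta.$$

*The remaining items.* For a ranking $\sigma$ of the other items, put $F'(\sigma)=F(\sigma,a)$. Whenever Eq. 5 holds, $a$ is last with probability at least $1-n\theta$, so $|J_F-J_{F'}|\le n\theta$.

Apply the induction hypothesis to $F'$ at the current rates. Its path is compact. We can therefore first lower $z_a$ until Eq. 5 holds along that entire path, and then follow the path with $z_a$ fixed. The endpoint is $\theta$-separated.

The first phase loses at most $n\theta$, the two comparisons with $F'$ lose at most $2n\theta$, and the induction loses at most $3n\theta(k-2)$. The total number of segments is at most $n(h^{-3}+1)$. □

### B.3 Moving between rankings

**Lemma B.2 (Same-solution orders are connected).** In any downward-closed family, two rankings with the same output are joined by at most $n^2$ adjacent swaps that preserve the output.

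**Proof.** Let $S$ be a maximal feasible set. Induction along the scan gives the following certificate: $S(\pi)=S$ exactly when each $u\notin S$ forms an infeasible set together with the members of $S$ that precede it. For graphs, this says that each $u\notin S$ has an earlier neighbor in $S$.

Moving a member of $S$ ahead of an adjacent nonmember preserves the certificate. Thus at most $n^2/4$ swaps make $S$ a prefix of either ranking. By maximality, every ranking with prefix set $S$ outputs $S$. Any two such rankings are joined by at most $\binom n2$ swaps within the prefix and the suffix. □

**Proof of Proposition 3.3.** (a) The connected graph $G[S\triangle S']$ is bipartite, with nonempty sides $S\setminus S'$ and $S'\setminus S$. List its vertices as $x_1,x_2,\dots$ so that each vertex after the first has an earlier neighbor. Rank $S\cap S'$ first, this list next, and all remaining vertices last.

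The certificate holds for whichever of $S,S'$ contains $x_1$. Indeed, every listed vertex outside that set has an earlier neighbor inside it, and the final vertices have one by maximality. Since $x_1x_2$ is an edge, swapping these two vertices preserves the defining property of the list. The output then becomes the other set.

(b) Let $S^*=S(\pi^*)$, and let $S\ne S^*$ be the current output. Choose a component $C$ of $G[S\triangle S^*]$. Both sets are maximal, so every vertex of $C$ has a neighbor in $C$. Both $S\triangle C$ and $S^*\triangle C$ are independent, and

$$w(S\triangle C)-w(S)=w(S^*)-w(S^*\triangle C)\ge0.$$

Extend $S\triangle C$ to a maximal independent set $S'$. Since values are positive, $w(S')\ge w(S)$.

No vertex of $C\cap S$ is added back, because it has a neighbor in $C\cap S^*$. Every added vertex thus lies outside $S$ and has a neighbor in $S$. That neighbor must have been removed, so it belongs to $C$. Hence $S\triangle S'$ consists of $C$ and vertices adjacent to $C$, and it induces a connected graph.

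Lemma B.2 and part (a) take us from $S$ to $S'$ in at most $n^2+1$ swaps. Moreover, $|S'\cap S^*|>|S\cap S^*|$, so at most $n$ repetitions reach $S^*$. A final application of Lemma B.2 reaches $\pi^*$. □

### B.4 Connectivity and strict ascent

**Proof of Theorem 3.4.** *Part (c).* Set $\theta=\varepsilon/(4n^2)$. For each ranking $\pi$, define a point $a^\pi$ by $a^\pi_{\pi_i}=i\log\theta$.

The points that are $\theta$-separated along $\pi$ form a convex set in log-rate space containing $a^\pi$. A union bound over pairs gives $|J-w(S(\pi))|\le n^2\theta/2$ on this set. Proposition 3.2 therefore leads from $z$ into such a set with

$$w(S(\pi))\ge J(z)-\tfrac72n^2\theta.$$

Continue along a segment to $a^\pi$.

Suppose $\sigma$ and $\sigma'$ differ by an adjacent swap. Along the segment $[a^\sigma,a^{\sigma'}]$, every pair except the swapped pair keeps its order and has rate ratio at most $\theta$. The sampled ranking is thus $\sigma$ or $\sigma'$ with probability at least $1-n^2\theta/2$.

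Follow these segments along the sequence in Proposition 3.3(b). Throughout, $J\ge J(z)-4n^2\theta=J(z)-\varepsilon$. The endpoint $z^\varepsilon=a^{\pi^*}$ does not depend on $z$ and has value at least $J^*-\varepsilon$.

*Strict superlevel sets.* Given two points in $\{J>c\}$, apply (c) to both, with $\varepsilon$ smaller than both margins above $c$. This joins them within $\{J>c\}$.

*Part (b).* We work in rate coordinates, where $J$ is rational. We use the following standard facts (Bochnak et al., 1998, Chapter 2 and Section 9.3).

- Connected components of semialgebraic sets are semialgebraic and path-connected.
- *Hardt triviality.* A continuous real semialgebraic function has a finite set of exceptional values. Over each open interval $I$ avoiding them, the preimage is homeomorphic to $I\times X$ for a semialgebraic $X$, with the function becoming projection onto $I$.
- *Curve selection.* Every point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic curve that otherwise lies in the set.
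- A continuous semialgebraic function on an interval is constant or strictly monotone on each of finitely many pieces.

Under the hypothesis of (b), $J<J^*$ everywhere, because every ranking has positive probability. In particular, $J$ is nonconstant. Choose $J(z)=c_0<c_1<\dots<c_m=J^*$ so that no interval $(c_i,c_{i+1})$ contains an exceptional value.

Each component $U$ of $J^{-1}((c_i,c_{i+1}))$ is a product of that interval with a path-connected set. Consequently, any two points of $U$ with different values are joined by a path on which $J$ is strictly monotone. Each point of $U$ also starts a strictly increasing path whose value tends to $c_{i+1}$.

Suppose we have reached a point of value $c_i$. Theorem 3.1 provides a strictly increasing segment into some such component $U$. If $i+1=m$, continue within $U$ toward $J^*$.

Otherwise, the path-connected set $\{J>c_i\}$ contains a point of value greater than $c_{i+1}$. A path to that point from $U$ first attains $c_{i+1}$ at some $p\in\overline U$. Curve selection gives a semialgebraic curve in $U$ ending at $p$. Its values are below $c_{i+1}$ and tend to $c_{i+1}$, so they strictly increase on a final piece. Join the current point, by a strictly increasing path in $U$, to a point of higher value on this piece, and follow the piece to $p$. Induction on $i$ proves (b).

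*Closed superlevel sets.* If $J$ is constant, there is nothing to prove. Otherwise, Theorem 3.1 moves each point of $\{J\ge c\}$ upward into the path-connected set $\{J>c\}$. This completes (a). □

### B.5 General feasibility constraints

**Proof of Theorem 4.1.** Assume (ii), and consider the pointed polyhedron

$$\mathcal Q=\operatorname{conv}\{\mathbf 1_S:S\text{ feasible}\}-\mathbb R_{\ge0}^V.$$

Its vertices are exactly the indicators of maximal feasible sets. Indeed, a maximal set $S$ is uniquely optimal for values 1 on $S$ and $1/(2n)$ elsewhere. A nonmaximal indicator is the midpoint of two points $\mathbf 1_S\pm e_v$ of $\mathcal Q$.

A linear functional that exposes a bounded face of $\mathcal Q$ has strictly positive coefficients. Hence the endpoints of every bounded edge are rivals.

Fix positive values. Every nonoptimal vertex has an improving edge, and this edge is bounded because the value is bounded above on $\mathcal Q$. The optimal face is a polytope, so its edge graph is connected. Every maximal set therefore reaches a fixed optimum through a sequence of rivals with nondecreasing values.

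By (ii) and Lemma B.2, Proposition 3.3(b) holds for this family, without the bound on the number of swaps. Appendix B.4 uses no other property of graphs. This proves (i) and the final assertion.

Conversely, assume (i), and choose values for which $S$ and $S'$ are the only optima. For each $c<J^*$, the set $\{J>c\}$ contains policies concentrated near either output. By connectedness, it contains a policy that gives the two outputs equal probability. Letting $c\uparrow J^*$ produces a sequence of rates along which both probabilities tend to $1/2$.

Pass to a subsequence on which every ratio $\lambda_u/\lambda_v$ converges in $[0,\infty]$. Group elements whose limiting ratio is finite and positive. The resulting blocks are totally ordered by decreasing rate. By Eq. 1, $P_\lambda(\pi)$ has a positive limit exactly when $\pi$ lists the blocks in that order, and otherwise it tends to zero.

All rankings with positive limit output $S$ or $S'$, and both outputs occur. These rankings are connected by adjacent swaps within blocks. Some such swap changes $S$ to $S'$, which proves (ii). □

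### B.6 Barriers under a range constraint

**Proof of Theorem 4.2(a).** Put $g=B/(n-1)$. Define $C(z)$ by keeping the largest coordinate and replacing each gap $s$ between consecutive sorted coordinates by $\min\{s,g\}$. This map is continuous and takes values in $\mathcal Z_B$.

Cut the sorted coordinates of $z$ into blocks at gaps larger than $g$. Along $[z,C(z)]$, differences within blocks stay fixed, gaps between blocks stay at least $g$, and the range does not increase.

Consider the law that ranks each block by its own clocks and then concatenates the blocks. It is constant along the segment. By a union bound, it is within total variation $\binom n2e^{-g}$ of the actual ranking law. Hence $J$ varies by at most $n^2e^{-g}$ along the segment.

Given $z,z'\in\mathcal Z_B$, Theorem 3.4(a) supplies a path $\gamma$ between them on which $J\ge\min\{J(z),J(z')\}$. The required path follows $[z,C(z)]$, then $C\circ\gamma$, then $[C(z'),z']$. □

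**Proof of Theorem 4.2(b).** Let $A,A'$ be the color classes. At $z=B\mathbf 1_A$, the order certificate gives

$$\Pr(S\ne A)\le\frac{n/2}{1+2e^B}\le\frac{ne^{-B}}4,\qquad J\ge\frac12-\frac{ne^{-B}}8.$$

The symmetric bounds hold at $B\mathbf 1_{A'}$. Every path between these points in $\mathcal Z_B$ contains a point where $\Pr(S=A)=\Pr(S=A')$. Write this common probability as $(1-\delta)/2$. All other independent sets have at most $n/2-1$ vertices, so $J\le1/2-\delta/n$ there.

We claim that $\delta\ge e^{-5B/n}/9$, and we may assume $\delta<1/9$. A vertex $v$ is selected whenever its clock precedes those of both neighbors. This event has probability

$$m_v=\frac{\lambda_v}{\lambda_{v-1}+\lambda_v+\lambda_{v+1}}.$$

The events of two vertices at distance at least three are independent. Call $v$ a *peak* if neither neighbor has a larger rate. A peak has $m_v\ge1/3$.

Let $a$ have maximum rate, and assume by symmetry that $a\in A$. Consider a vertex $v$ at distance at least three from $a$.

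- If $v\in A'$, selecting both $a$ and $v$ excludes both color classes. Thus $m_v\le3\delta<1/3$, and $v$ is not a peak.
- If $v\in A$ were a peak, then $\Pr(S=A')\le(2/3)^2<(1-\delta)/2$, a contradiction.

Start opposite $a$ and repeatedly move to a neighbor of largest rate. The first $n/2-2$ moves start at distance at least three from $a$, so each increases the rate. Of these moves, $n/4-1\ge n/5$ start at a vertex $v\in A'$. Each of those multiplies the rate by at least $1/(3m_v)\ge1/(9\delta)$. Hence $B\ge(n/5)\log(1/(9\delta))$, which proves the claim.

Since $B\ge n\ge20$, it follows that

$$\operatorname{bar}_B\ge\frac{e^{-5B/n}}{9n}-\frac{ne^{-B}}8\ge\frac{e^{-5B/n}}{18n}.\qquad\square$$

**Proof of Theorem 4.2(c).** For every $d\ge3$, there are infinitely many $d$-regular bipartite graphs whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{d-1}$ (Marcus et al., 2015). Take such a graph with sides $A,A'$. It has a perfect matching, so $J^*=1/2$.

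For $X\subseteq A$ and $Y\subseteq A'$, the eigenvalue bound gives the mixing inequality

$$\bigl|e(X,Y)-2d|X||Y|/n\bigr|\le2\sqrt{d\,|X||Y|}.$$

Every independent set $S$ therefore has at most $n/\sqrt d$ vertices on one of the two sides. Writing $D=(|S\cap A|-|S\cap A'|)/n$, we obtain

$$J\le\mathbb E|D|+2/\sqrt d.\tag{6}$$

We next show that $D$ concentrates, uniformly on $\mathcal Z_B$. Shift the log rates into $[0,B]$. The density of $\log T_v$ is $\phi(x+z_v)$, where $\phi(y)=e^{y-e^y}$ is unimodal with maximum $1/e$. All these densities lie below a common envelope with integral $\beta=1+B/e$. Any $r$ specified clocks thus occur in a specified order with probability at most $\beta^r/r!$.

Take $r=\lceil e^2d\beta\rceil$. The probability that some path of $r$ vertices with increasing clocks ends at $v$ is at most $(d\beta)^r/r!\le e^{-r}$.

The status of a vertex is determined recursively by its earlier neighbors. Outside the preceding event, the status of $v$ therefore agrees with the result of running the scan on the ball of radius $r$ around $v$. These local results are independent for vertices at distance greater than $2r$. The version of $D$ built from them has variance at most $d^{2r+1}/n$ and differs from $D$ by at most $e^{-r}$ in $L^1$. Hence

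$$\mathbb E|D-\mathbb ED|\le2e^{-r}+\sqrt{d^{2r+1}/n}.\tag{7}$$

For $B=c_d\log n$ with $c_d$ sufficiently small, the right side tends to zero.

At $B\mathbf 1_A$, each vertex of $A$ precedes all its neighbors with probability $1/(1+de^{-B})\to1$. Thus $J\to1/2$ and $\mathbb ED\to1/2$. At $B\mathbf 1_{A'}$, similarly, $J\to1/2$ and $\mathbb ED\to-1/2$. For large $n$, every path between these points in $\mathcal Z_B$ contains a point with $\mathbb ED=0$. At that point, Eqs. 6 and 7 give $J\le2/\sqrt d+o(1)$. □
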